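# The Sample Complexity of Maximizing Average Precision

Claude

*Autonomous unpublished manuscript*

## Abstract

Average precision (AP), the area under the Precision-Recall (PR) curve, is the standard measure of a scoring function when positive examples are rare. We study how many examples are needed to come within $\varepsilon$ of the best AP in a class of scoring functions, with probability $1-\delta$ and without distributional assumptions. Let $\pi\le 1/2$ be the fraction of positives, and let $d$ be the VC dimension of the level sets of the class. We show that the optimal sample complexity is

$$\Theta\!\left(\frac{d+\log(1/\delta)}{\pi\varepsilon^2}\right).$$

The number of *positive* examples required therefore does not depend on the class imbalance. For learners that must return a member of the class, the optimal sample complexity is

$$\Theta\!\left(\frac{d\log(1/\pi)+\log(1/\delta)}{\pi\varepsilon^2}\right),$$

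and maximizing empirical AP attains it. Both bounds are tight up to universal constants in the worst case over classes of dimension $d\ge3$. Neither has lower-order terms or requires any relation between $\pi$ and $\varepsilon$.

## 1 Introduction

In retrieval, fraud detection and medical screening, a model must bring a few positive instances to the top of a long list. Such models are usually compared by their PR curves, and they are increasingly trained to maximize AP directly. Since positives are scarce, it is important to know how many of them this training requires.

For the area under the ROC curve (AUC), distribution-free generalization bounds have been available for two decades [2, 3, 8]. The theory of AP is much less developed. Wen et al. [19] identify the generalization of AP optimization as an open problem, and give bounds for a particular stochastic algorithm. To our knowledge, the optimal sample complexity has not been determined, even in its dependence on the class imbalance.

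There are three obstacles. First, precision is a ratio, and it is unstable at small recall. Second, AP is sensitive to false positive rates of order $\pi$, so a uniform additive estimate of these rates is too coarse. Third, a class can contain about $\pi^{-d}$ substantially different sets at this scale, and a learner can overfit by choosing among them.

In this paper, we resolve the problem for every imbalance $\pi\le1/2$. We parameterize the PR curve by quantiles of the pooled score distribution, and express the area between two curves as a weighted integral over these quantiles. This handles the first two obstacles. The third cannot be avoided by any *proper* learner, meaning one that returns a member of the class. We overcome it by learning a partition of the domain into strata. The negative mass of the $j$-th stratum is at most exponential in $j$, however large the imbalance, while its contribution to the top of a fixed competing ranking decays exponentially in $j$. We then maximize an empirical AP that treats later strata more pessimistically.

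**Contributions.** We establish the following results.

1. We bound the area between the true and empirical PR curves uniformly over a class, which gives the rate of empirical AP maximization (Theorem 1).
2. We give a learner whose excess AP is $O(\sqrt{(d+\log(1/\delta))/m})$ from a sample with $m$ positives, at any imbalance (Theorem 2).
3. We show that this rate is optimal, already for linear scores (Theorem 3).
4. We show that proper learners need an extra factor $\log(1/\pi)$ on $d$, so Theorem 1 is also tight (Theorem 4).

We use several existing tools: relative VC bounds, ROC convex hulls, and the overlap analysis of independently trained classifiers. The stratified learner, its analysis and the matching rates are new.

**Outline.** Section 2 covers earlier work and Section 3 gives the model. Section 4 describes the learner. Sections 5 and 6 prove the upper and lower bounds. Section 7 considers extensions and limitations, and Section 8 concludes.

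## 2 Related Work

Agarwal et al. [2], Agarwal and Roth [3] and Clémençon et al. [8] developed the learning theory of AUC. We use the two-sample model of [3]. Clémençon et al. [7] extended the analysis to two-sample linear rank statistics, including criteria that emphasize the top of the list. However, AP is not a linear rank statistic. Aghbalou et al. [4] obtained bounds for imbalanced classification that scale with the size of the minority class. Their criterion is the balanced risk, in which false positive rates of order $\pi$ are negligible.

Clémençon and Vayatis [9] studied estimation of the PR curve of a fixed scoring function. Xu and Cormode [20] measure the error of an approximate PR curve by its area distance from the true curve, and bound it by integrating the pointwise error in precision. For an additive error $a$ in the true and false positive rates, their bound is $\tilde O(a/\pi)$. We use their error measure, and Lemma 1 is a version of this integration for errors that vary with the quantile. Qi et al. [17] proved convergence of stochastic methods for a surrogate of empirical AP, and Wen et al. [19] analyzed generalization through stability. These works do not give minimax rates over a class.

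The closest results concern classification. Hanneke et al. [13] showed that when the best error $\tau$ is small, proper learners lose a factor $\sqrt{\log(1/\tau)}$, which an improper learner avoids up to polylogarithmic lower-order terms. See also [15] for optimal agnostic classification. Our Theorem 4 adapts the lower-bound construction of [13]. Their upper bound treats one operating point, whereas AP requires a nested family of sets that is accurate at all scales. We know of no reduction that preserves the rate.

Aden-Ali et al. [1] bounded the expected overlap of the error regions of two independently trained classifiers. Rawal and Zhivotovskiy [18] obtained the optimal high-probability result. Lemma 5 applies this overlap method, through high moments, to unions of sets of small empirical mass.

## 3 Preliminaries

This section defines the learning problem and states the concentration results that we cite. The letters $C,c$ denote positive universal constants that may change between occurrences. We write $\mu(\varphi)=\int\varphi\,d\mu$, identify sets with their indicators, and make the usual measurability assumptions.

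### 3.1 PR Curves and Average Precision

Let $P$ and $Q$ be the distributions of positive and negative examples on a domain $\mathcal X$. The learner receives $m$ independent draws from $P$ and $n\ge m$ independent draws from $Q$. Put
$$\pi=\frac{m}{m+n},\qquad K=\frac nm,\qquad G=KQ.$$

A **test** of a score $f:\mathcal X\to\mathbb R$ is a function $\varphi=\mathbf 1[f>\theta]+\lambda\mathbf 1[f=\theta]$, where $\theta\in[-\infty,\infty]$ and $\lambda\in[0,1]$. Its recall is $P(\varphi)$, its *mass* is $(P+G)(\varphi)$, and its precision at prevalence $\pi$ is recall divided by mass. The tests of $f$ are totally ordered pointwise, and their masses take every value from $0$ to $(P+G)(\mathcal X)$.

The **recall profile** of $f$ is
$$\tau_f(u)=\max\{P(\varphi):\varphi\text{ a test of }f,\ (P+G)(\varphi)\le u\},\qquad u\ge0.$$
For $u\le1/\pi$, this is the recall within the top $\pi u$ fraction of the population. The profile is nondecreasing, continuous and at most $\min(u,1)$.

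The **PR curve** is $\mathrm{Prec}_f(r)=r/U_f(r)$, where $U_f(r)=\min\{u:\tau_f(u)\ge r\}$. The **average precision** is
$$\mathrm{AP}(f)=\int_0^1\mathrm{Prec}_f(r)\,dr.$$
Ties are thus broken at random, which corresponds to the interpolation of Davis and Goadrich [10].

These definitions apply to any pair $(\mu,\nu)$ of finite measures with $\mu(\mathcal X)\le1$ in place of $(P,G)$. We then set $\mathrm{Prec}_f(r)=0$ for $r>\mu(\mathcal X)$.

For a class $\mathcal F$ of scores, let $\mathcal H$ consist of all **level sets** $\{f>\theta\}$ and $\{f\ge\theta\}$ with $f\in\mathcal F$ and $\theta\in[-\infty,\infty]$. The *dimension* $d\ge1$ of $\mathcal F$ is the VC dimension of $\mathcal H$. For example, linear scores on $\mathbb R^{d-1}$ have dimension $d$. The **excess AP** of a score $g$ is $\sup_{f\in\mathcal F}\mathrm{AP}(f)-\mathrm{AP}(g)$. Throughout, $0<\delta\le1/10$.

### 3.2 Relative Deviation Bounds

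Let $\hat D$ be the empirical distribution of $N$ independent draws from a distribution $D$, and let $t\ge1$.

**Fact 1** (Li, Long and Srinivasan [14]; see [13, Theorem 1]). With probability at least $1-e^{-t}$, every $h\in\mathcal H$ satisfies
$$|\hat D(h)-D(h)|\le C\sqrt{\frac{D(h)\,(d\log(e/D(h))+t)}{N}}+C\,\frac{d\log(e+N/d)+t}{N}.$$

**Fact 2** (Vapnik and Chervonenkis; see [5, Section 5.1]). Let a class of sets have growth function $\Pi$, and put $b=C(\log\Pi(2N)+t)/N$. With probability at least $1-e^{-t}$, every set $E$ in the class satisfies $D(E)\le2\hat D(E)+b$ and $\hat D(E)\le2D(E)+b$.

We also use repeatedly that $x\mapsto x\log(e+y/x)$ is increasing for each $y\ge0$.

## 4 Learning Average Precision by Stratification

In this section, we describe the optimal learner. We first construct the strata and then explain how to rank with them. Let $C_0$ be a sufficiently large universal constant, and set
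$$s=\log\frac{C_0}{\delta},\qquad \alpha=\sqrt{\frac{d+s}{m}},\qquad J=\Big\lceil\tfrac54\log_2\tfrac1\alpha\Big\rceil,\qquad \eta_j=\alpha\,2^{j/4}.$$
The target excess is $O(\alpha)$, so we may assume that $\alpha$ is below a small universal constant. In particular, $\eta_j\le1/4$ for $j\le J$.

Split each sample into three equal parts, discarding any remainder. The parts have at least $m/4$ positives or $n/4$ negatives each. Their empirical versions of $P$ and $G$ are denoted $\hat P_1,\hat P_2,\hat P_3$ and $\hat G_1,\hat G_2,\hat G_3$.

### 4.1 Strata via Greedy Covers

Algorithm 1 seeks a region that contains most positives of every level set of small negative mass. All choices follow a fixed rule.

> **Algorithm 1: $\mathrm{Cover}(\gamma,\hat G)$**
>
> 1. Call $h\in\mathcal H$ *light* if $\hat G(h)\le2/\gamma$. Set $W\gets\emptyset$.
> 2. While some light $h$ has $\hat P_1(h\setminus W)>\gamma$, set $W\gets W\cup h$.
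> 3. While some light $h$ has $\hat P_2(h\setminus W)>8\gamma$, set $W\gets W\cup h$.
> 4. Return $W$.

Step 2 adds at most $1/\gamma$ sets and Step 3 at most $1/(8\gamma)$. Hence $W$ is always a union of at most $2/\gamma$ light sets.

### 4.2 Ranking via Reweighted Samples

Given a partition $Z_0,Z_1,\dots,Z_J$ of $\mathcal X$, let $\mathcal F_Z$ be the class of scores $g$ such that:

- $g=-1$ on $Z_0$, and $0\le g\le1$ elsewhere;
- for each $j\ge1$, each level set of $g$ agrees on $Z_j$ with some member of $\mathcal H$.

> **Algorithm 2: Stratified AP Maximization**
>
> 1. For $j=1,\dots,J$, set $V_j\gets\mathrm{Cover}(2^{-j},\hat G_1)\cap\mathrm{Cover}(2^{-j},\hat G_2)$.
> 2. Set $Z_j\gets V_j\setminus\bigcup_{l<j}V_l$ for $j\ge1$, and $Z_0\gets\mathcal X\setminus\bigcup_jV_j$.
> 3. Set $\tilde P\gets\sum_{j\ge1}(1-\eta_j)\hat P_3|_{Z_j}$ and $\tilde G\gets\sum_{j\ge1}(1+\eta_j)\hat G_3|_{Z_j}$.
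> 4. Return a score $\hat g\in\mathcal F_Z$ with the largest AP under $(\tilde P,\tilde G)$.

The maximum exists because the objective depends only on the weak ordering of a finite sample.

**Two Greedy Rounds.** The first round can overfit when $\gamma$ is below $\alpha$. The second round repairs this using few additional sets, and so generalizes well.

**Two Covers.** A light set may have a large true negative mass when $K$ is very large. Intersecting two independent covers removes all dependence on $K$.

## 5 Analysis of Excess Average Precision

We first relate PR curves to recall profiles and analyze empirical maximization as a baseline. We then establish the properties of the strata and analyze Algorithm 2.

**Shorthand Notation.** Let $\omega(u)=u^{1/4}+u^{3/4}$, so that $\sqrt u\le\omega(u)$. A hat or tilde on $\tau$, $\mathrm{Prec}$ or $\mathrm{AP}$ means that it is computed from the corresponding empirical measures.

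### 5.1 Area Between PR Curves

**Lemma 1.** *Let $\tau,\tau'$ be recall profiles, possibly under different pairs of measures, with PR curves $\mathrm{Prec},\mathrm{Prec}'$. Then*
$$\int_0^1(\mathrm{Prec}-\mathrm{Prec}')_+\,dr=\frac12\int_0^\infty\frac{(\tau(u)^2-\tau'(u)^2)_+}{u^2}\,du. \tag{1}$$
*If $0<a\le1$, $b\ge1$ and $\tau-\tau'\le ba\,\omega$ on $[a,1/a]$, then this quantity is at most $12ba$. In particular, $\mathrm{AP}-\mathrm{AP}'\le12ba$.*

*Proof.* The set $\{u:\tau(u)\ge r\}$ is either empty or the half-line $[U(r),\infty)$. Therefore
$$\mathrm{Prec}(r)=\int_0^\infty ru^{-2}\,\mathbf 1[\tau(u)\ge r]\,du.$$
Two such half-lines are nested, so
$$(\mathrm{Prec}(r)-\mathrm{Prec}'(r))_+=\int_0^\infty ru^{-2}\,\mathbf 1[\tau'(u)<r\le\tau(u)]\,du.$$
Integrating in $r$ gives (1).

Since $\tau(u)\le\min(u,1)$, the ranges $u<a$ and $u>1/a$ contribute at most $a/2$ each. On the remaining range, use $(\tau^2-\tau'^2)_+\le2\tau(\tau-\tau')_+$ and $\int_0^\infty\min(u,1)\,\omega(u)u^{-2}du=32/3$. ∎

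The next lemma turns separate bounds on positive and negative mass into a bound on a profile. Call a family $\Psi$ of $[0,1]$-valued functions *divisible* under $(\mu,\nu)$ if, whenever $\psi\in\Psi$ has mass greater than $u\ge0$, some $\psi'\in\Psi$ with $\psi'\le\psi$ has mass exactly $u$. The tests of a score are divisible. So is any family closed under multiplication by constants in $[0,1]$.

**Lemma 2.** *Let $\Psi$ be divisible. Suppose that some $\psi\in\Psi$ has $\mu(\psi)\ge r-\Delta$ and $\nu(\psi)\le u-r+\Delta$. Then some $\psi'\in\Psi$ has mass at most $u$ and $\mu(\psi')\ge r-\Delta$.*

*Proof.* If $\psi$ has mass at most $u$, take $\psi'=\psi$. Otherwise take $\psi'\le\psi$ of mass $u$. Then $\mu(\psi')=u-\nu(\psi')\ge u-\nu(\psi)\ge r-\Delta$. ∎

### 5.2 Bounding the Excess of Empirical Maximization

We need a deviation bound whose logarithmic factor depends only on the mass of the region under study.

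**Lemma 3.** *Let $\mu\in\{P,G\}$, and let $\hat\mu$ be its empirical version from $N\ge\mu(\mathcal X)m/4$ draws. Fix $R\subseteq\mathcal X$, $\eta\in(0,1]$ and $t\ge1$. With probability at least $1-e^{-t}$, every $\varphi$ in the convex hull of $\mathcal H$ satisfies*
$$|\hat\mu(\varphi\mathbf 1_R)-\mu(\varphi\mathbf 1_R)|\le\eta\,\mu(\varphi\mathbf 1_R)+C\,\frac{d\log(e+\mu(R)\eta^2m/d)+t}{\eta m}.$$

*Proof.* By the triangle inequality, it suffices to consider $\varphi=h\in\mathcal H$. Let $D=\mu/\mu(\mathcal X)$, and assume $D(R)>0$, since otherwise the claim is trivial. Let $N_R$ and $N_h$ count the draws in $R$ and in $h\cap R$. Put $x=ND(h\cap R)$ and $x'=N_RD(h\mid R)$.

Condition on $N_R$, and put $L=\log(e+N_R\eta^2/d)$. For $x'>0$,
$$x'\log\frac{eN_R}{x'}=x'\log\frac{eN_R\eta^2}{d}+x'\log\frac{d}{\eta^2x'}\le2Lx'+\frac d{\eta^2}.$$
Also $\log(e+N_R/d)\le L+2\log(1/\eta)\le3L/\eta$. Fact 1 for $D(\cdot\mid R)$ and the AM–GM inequality now show that, with probability at least $1-e^{-t}/2$, all $h$ satisfy
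$$|N_h-x'|\le\eta x'+C(dL+t)/\eta.$$
This is trivial when $N_R=0$.

By Bernstein's inequality, $|N_R-ND(R)|\le C(\sqrt{ND(R)t}+t)$ with probability at least $1-e^{-t}/2$. On this event,
$$|x'-x|\le C(\sqrt{xt}+t)\le\eta x+Ct/\eta,\qquad dL\le Cd\log(e+ND(R)\eta^2/d)+Ct.$$
Combining the two events gives
$$|N_h-x|\le3\eta x+C\,\frac{d\log(e+ND(R)\eta^2/d)+t}{\eta}.$$
Divide by $\iota=N/\mu(\mathcal X)$, noting that $ND(R)=\iota\mu(R)$. The resulting last term decreases in $\iota$, and $\iota\ge m/4$. Replacing $\eta$ by $\eta/3$ finishes the proof. ∎

**Theorem 1 (AP-ERM).** *Compute empirical PR curves from the whole sample. With probability at least $1-\delta$,*
$$\sup_{f\in\mathcal F}\int_0^1\big|\mathrm{Prec}_f-\widehat{\mathrm{Prec}}_f\big|\,dr\le C\sqrt{\frac{d\log(1/\pi)+\log(1/\delta)}{m}}.$$
*Consequently, every maximizer of empirical AP over $\mathcal F$ has excess AP at most twice this bound.*

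*Proof.* We apply Lemma 3 with a different $\eta$ at each dyadic mass. Put $a=\sqrt{(d\log(eK)+s)/m}$, which has the order of the claimed bound. We may assume $a\le1/4$.

For each integer $i$ with $a\le2^i\le2/a$, apply Lemma 3 to $P$ and $G$ with $R=\mathcal X$, $\eta=a2^{-i/2}\le1/2$ and $t=s+|i|$. The total failure probability is at most $Ce^{-s}\le\delta$. We have
$$d\log(e+K2^{-i}a^2m/d)+s+|i|\le C(1+|i|)\,a^2m.$$
The additive term $b_i$ in Lemma 3 is therefore at most $Ca(1+|i|)2^{i/2}\le Ca\,\omega(2^i)$. Since $\eta\le1/2$, every test $\varphi$ of every $f\in\mathcal F$ satisfies
$$|\hat\mu(\varphi)-\mu(\varphi)|\le2\eta\min\{\mu(\varphi),\hat\mu(\varphi)\}+2b_i,\qquad\mu\in\{P,G\}.$$

Fix $u\in[a,1/a]$, and choose $i$ with $2^{i-1}<u\le2^i$. If $\varphi$ has true or empirical mass at most $u$, both deviations are at most $Ca\,\omega(u)$. Apply Lemma 2 to the test attaining $\tau_f(u)$, and then to the test attaining $\hat\tau_f(u)$. This gives $|\tau_f(u)-\hat\tau_f(u)|\le Ca\,\omega(u)$. The theorem follows from Lemma 1 applied in both directions. ∎

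### 5.3 Lemmas for the Strata

The factor $\log(1/\pi)$ above comes from $G(\mathcal X)=K$. We now show that the sets $V_j$ retain the relevant positives, while their negative mass is bounded independently of $K$.

**Lemma 4.** *Fix $h_1,\dots,h_J\in\mathcal H$ with $G(h_j)\le2^j$. With probability at least $1-Ce^{-s}$, we have $P(h_j\setminus V_j)\le38\cdot2^{-j}$ for all $j$.*

*Proof.* The idea is that the second round can only collect mass that the first round underestimated, so it adds few sets.

Let $\mathcal E_k$ consist of the sets $(A_1\cup\dots\cup A_l)\setminus(A_{l+1}\cup\dots\cup A_k)$ with $A_i\in\mathcal H$ and $0\le l\le k$. By Sauer's lemma, its growth function at $2N\ge d$ is at most $(k+1)(2eN/d)^{kd}$. Put $\beta=C_1\alpha^2\log(1/\alpha)$ for a large constant $C_1$. Apply Fact 2 with $t=s+k+\log(2J)$, and take a union bound over $k$. Except with probability $e^{-s}/(2J)$,
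$$P(E)\le2\hat P_1(E)+k\beta\qquad\text{for all }k\ge1,\ E\in\mathcal E_k. \tag{2}$$

Consider one of the $2J$ calls to Algorithm 1, with $\gamma=2^{-j}$. Let $W_1$ be the set after Step 2. It is independent of $\hat P_2$, and removing a fixed set does not increase a growth function. Hence, except with probability $e^{-s}/(2J)$, all $k\ge1$ and $E\in\mathcal E_k$ satisfy
$$P(E\setminus W_1)\le2\hat P_2(E\setminus W_1)+k\beta,\qquad \hat P_2(E\setminus W_1)\le2P(E\setminus W_1)+k\beta. \tag{3}$$
By the Chernoff bound, $h_j$ is light in this call except with probability $\exp(-2^jm/12)$. Since $s\le\alpha^2m$, all these events hold for all calls with probability at least $1-Ce^{-s}$.

Because $\gamma\ge\alpha^{5/4}/2$ and $\alpha$ is small, we have $\beta\le\gamma$ and $\beta^2\le\gamma^3$. Suppose that Step 2 adds $k_1\le1/\gamma$ sets, and that Step 3 adds $k_2\ge1$ sets with union $Y$. The stopping rule of Step 2 gives $\hat P_1(Y\setminus W_1)\le k_2\gamma$. By (3) and then (2),
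$$8\gamma k_2\le\hat P_2(Y\setminus W_1)\le2P(Y\setminus W_1)+k_2\beta\le4\gamma k_2+2k_1\beta+3k_2\beta.$$
Thus $k_2\le2\beta/\gamma^2$, which also holds when $k_2=0$.

Finally, apply (3) to $h_j\setminus Y\in\mathcal E_{k_2+1}$ and use the stopping rule of Step 3:
$$P(h_j\setminus W)\le16\gamma+(k_2+1)\beta\le17\gamma+2\beta^2/\gamma^2\le19\gamma.$$
The set $V_j$ is the intersection of two such outputs. ∎

**Lemma 5.** *With probability at least $1-e^{-s}$, we have $G(V_j)\le C2^{4j}$ for all $j$.*

*Proof.* Following the overlap method of [1, 18], we bound the $m$-th moment of $G(V_j)$. Condition on the positive samples, and put $\gamma=2^{-j}$. The two covers $W,W'$ are now independent and identically distributed.

Fix a set $R$, and apply Lemma 3 with $\eta=1/2$. Note that $(d/m)\log(e+G(R)m/d)\le\log(e+G(R))$, and that $W$ is a union of at most $2/\gamma$ light sets. For a suitable $A=C\gamma^{-2}\ge1$, we obtain
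$$\Pr\big[G(W\cap R)>A(1+G(R)^{1/3}+t/m)\big]\le e^{-t}\qquad\text{for all }t\ge1.$$
Let $\mathcal A$ be any event of probability $p>0$. Integrating this tail from $t=1+\log(1/p)$ gives
$$\mathbb E[G(W\cap R)\mid\mathcal A]\le A\Big(3+G(R)^{1/3}+\frac{\log(1/p)}m\Big)\le b\,(1+G(R)^{1/3}), \tag{4}$$
where $b=9Ap^{-1/(6m)}$.

Define $\rho(x)=\Pr[x\in W\mid\mathcal A]$ and $R_q=\{\rho>q\}$ for $0<q<1$. The set $R_q$ is deterministic, so (4) gives $q\,G(R_q)\le b(1+G(R_q)^{1/3})$. Treating $G(R_q)\ge1$ and $G(R_q)<1$ separately, we get $G(R_q)\le(2b/q)^{3/2}$. Hence, for every $\theta\in[7/4,2]$,
$$\int\rho^\theta\,dG=\int_0^1\theta q^{\theta-1}G(R_q)\,dq\le7(2b)^{3/2}=B\,p^{-1/(4m)},\qquad B=C\gamma^{-3}. \tag{5}$$

Now let $I_0(\theta)=1$ and
$$I_k(\theta)=\int\Pr[x_1,\dots,x_k\in W]^\theta\,dG(x_1)\cdots dG(x_k).$$
Integrate out $x_k$ using (5) with $\mathcal A=\{x_1,\dots,x_{k-1}\in W\}$. Events of probability zero contribute nothing. This gives
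$$I_k(\theta)\le B\,I_{k-1}\big(\theta-\tfrac1{4m}\big)\qquad\text{for }\theta\in[7/4,2].$$
Starting from $\theta=2$, we can apply this inequality $m$ times. By independence and Fubini's theorem,
$$\mathbb E\big[G(W\cap W')^m\big]=I_m(2)\le B^m.$$
Markov's inequality yields $\Pr[G(V_j)>e2^jB]\le(e2^j)^{-m}$. The sum over $j$ is at most $e^{-m}\le e^{-s}$. ∎

The last lemma lets us weight a competing ranking differently on each stratum. For $f\in\mathcal F$, define
$$\Psi_f=\Big\{\sum_{j=1}^Jc_j\,\varphi\,\mathbf 1_{Z_j}:\ \varphi\text{ a test of }f,\ c_j\in[0,1]\Big\}.$$
This family is divisible. Its members need not be nested, but a single ranking dominates them all.

**Lemma 6.** *For each $f\in\mathcal F$, there is $g\in\mathcal F_Z$ such that $\tilde\tau_g(u)\ge\tilde P(\psi)$ whenever $u>0$, $\psi\in\Psi_f$ and $(\tilde P+\tilde G)(\psi)\le u$.*

*Proof.* We apply the ROC convex hull construction [12, 16] on each stratum and merge the results by slope.

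Set $g=-1$ on $Z_0$, and $g=0$ on any other stratum that has no sample points. On each remaining $Z_j$, consider the finitely many points
$$\big((\tilde P+\tilde G)(h\cap Z_j),\ \tilde P(h\cap Z_j)\big),\qquad h\text{ a level set of }f.$$
Choose level sets $\emptyset=A_0\subset\dots\subset A_k=\mathcal X$ that give the vertices of their least concave majorant. On $(A_l\setminus A_{l-1})\cap Z_j$, let $g$ equal the slope of the $l$-th segment. These slopes lie in $[0,1]$ and decrease in $l$, so $g\in\mathcal F_Z$.

If $u\ge(\tilde P+\tilde G)(\mathcal X)$, the claim is immediate. Otherwise, let $\chi$ be a test of $g$ with mass exactly $u$. Its threshold $\theta$ is nonnegative. Put $\Lambda=\tilde P-\theta(\tilde P+\tilde G)$.

On each stratum, $\chi$ includes all segments of slope above $\theta$ and none of slope below $\theta$. By concavity, $\Lambda(\chi\mathbf 1_{Z_j})\ge\Lambda(h\cap Z_j)$ for every level set $h$ of $f$. Each $c_j\varphi$ is a convex combination of such level sets, including $\emptyset$. Summing over $j$ gives $\Lambda(\chi)\ge\Lambda(\psi)$, and so
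$$\tilde P(\chi)\ge\tilde P(\psi)+\theta\big(u-(\tilde P+\tilde G)(\psi)\big)\ge\tilde P(\psi).\qquad∎$$

### 5.4 Bounding the Excess of the Stratified Learner

**Theorem 2 (AP-Stratified).** *For every class of dimension $d$, all $m\le n$ and all $P,Q$, the output of Algorithm 2 satisfies, with probability at least $1-\delta$,*
$$\sup_{f\in\mathcal F}\mathrm{AP}(f)-\mathrm{AP}(\hat g)\le C\sqrt{\frac{d+\log(1/\delta)}{m}}.$$

*Proof.* The weights $\eta_j$ grow fast enough to absorb the estimation error on each stratum, and slowly enough to cost a fixed competitor only $O(\alpha)$. We define a good event and then prove these two claims.

**(1) The good event.** Fix $f\in\mathcal F$ whose AP is within $\alpha$ of the supremum. Let
$$\theta_j=\inf\{\theta\in\mathbb R:(P+G)(f>\theta)\le2^j\},\qquad h_j=\{f>\theta_j\}.$$
Then $G(h_j)\le2^j$. Assume the conclusions of Lemmas 4 and 5 for these sets. We claim that every test $\varphi$ of $f$ with mass at most $u$ satisfies
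$$P(\varphi\,\mathbf 1_{\mathcal X\setminus V_j})\le(38+u)2^{-j}. \tag{6}$$

By Lemma 4, it suffices to show $P(\varphi\mathbf 1_{\mathcal X\setminus h_j})\le u2^{-j}$. This is trivial if $u\ge2^j$ or $\varphi\le\mathbf 1_{h_j}$. Otherwise $\theta_j$ is finite, and $\{f\ge\theta_j\}$ has mass at least $2^j>u$. Then $\varphi=\mathbf 1_{h_j}+\lambda\mathbf 1[f=\theta_j]$ with $\lambda2^j\le u$, which proves the claim.

Next, condition on the strata, which are independent of $\hat P_3$ and $\hat G_3$. For integers $0\le i\le\log_2(1/\alpha)$ and $1\le j\le J$, put
$$\xi_i=\alpha2^{i/2},\qquad\zeta_{ij}=\tfrac12\max(\eta_j,\xi_i)\le\tfrac18.$$
Apply Lemma 3 to both measures with $R=Z_j$, $\eta=\zeta_{ij}$ and $t=s+i+j$. Except with probability $Ce^{-s}$, all $i,j$, both $\mu\in\{P,G\}$ and all $\varphi$ in the convex hull of $\mathcal H$ satisfy
$$|\hat\mu_3(\varphi\mathbf 1_{Z_j})-\mu(\varphi\mathbf 1_{Z_j})|\le\zeta_{ij}\,\mu(\varphi\mathbf 1_{Z_j})+b_{ij},\qquad b_{ij}=\frac{C\alpha(1+i+j)}{\max(2^{j/4},2^{i/2})}. \tag{7}$$
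Here we used $\mu(Z_j)\le C2^{4j}$, $\alpha^2m=d+s$ and $d\log(e+y(d+s)/d)\le(d+s)\log(e+y)$. The total failure probability is at most $Ce^{-s}\le\delta$, and the rest of the argument is deterministic.

Fix $u\in[\alpha,1/\alpha]$, and let $i=\lfloor\log_2(1/\min(u,1))\rfloor$. Since $\max(2^{j/4},2^{i/2})\ge2^{j/16}2^{3i/8}$,
$$\sum_jb_{ij}\le C\alpha(1+i)2^{-3i/8}\le C\alpha u^{1/4},\qquad\xi_i\min(u,1)\le\alpha\sqrt u. \tag{8}$$

**(2) The reweighted AP does not overestimate.** Take any $g\in\mathcal F_Z$ and a test $\varphi$ attaining $\tilde\tau_g(u)$. We may assume $\varphi=0$ on $Z_0$, because $Z_0$ is ranked last and has no reweighted mass. On each other stratum, $\varphi$ agrees with a member of the convex hull of $\mathcal H$. So (7) gives
$$G(\varphi\mathbf 1_{Z_j})\le(1+2\zeta_{ij})\hat G_3(\varphi\mathbf 1_{Z_j})+2b_{ij},\qquad P(\varphi\mathbf 1_{Z_j})\ge(1-2\zeta_{ij})\hat P_3(\varphi\mathbf 1_{Z_j})-b_{ij}.$$

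If $i=0$, then $2\zeta_{ij}=\eta_j$. If $i\ge1$, then $u<1$ and $2\zeta_{ij}\le\eta_j+\xi_i$. Moreover, $\hat G_3(\varphi)\le u$ and $\hat P_3(\varphi)\le2u$. Summing over $j$ and using (8), we obtain in both cases
$$G(\varphi)\le\tilde G(\varphi)+C\alpha\,\omega(u),\qquad P(\varphi)\ge\tilde P(\varphi)-C\alpha\,\omega(u).$$
Since $\tilde G(\varphi)\le u-\tilde P(\varphi)$, Lemma 2 yields
$$\tilde\tau_g(u)-\tau_g(u)\le C\alpha\,\omega(u)\qquad\text{for all }g\in\mathcal F_Z. \tag{9}$$

**(3) The competitor loses little.** Let $g_f$ be the score from Lemma 6, which does not depend on $u$. Let $\varphi$ attain $\tau_f(u)$, and write $r_j=P(\varphi\mathbf 1_{Z_j})$ for $0\le j\le J$.

For $j\ge2$, the stratum $Z_j$ is disjoint from $V_{j-1}$, so (6) gives $r_j\le C(1+u)2^{-j}$. This is trivial for $j=1$. Also $r_j\le\min(u,1)$. The geometric mean of these bounds gives $r_j\le C\sqrt u\,2^{-j/2}$, and hence
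$$\sum_{j\ge1}\eta_jr_j\le C\alpha\sqrt u. \tag{10}$$
For the remainder, (6) with $j=J$ and $\alpha\le u\le1/\alpha$ give
$$r_0\le C(1+u)\alpha^{5/4}\le C\alpha\,\omega(u). \tag{11}$$

Now define
$$\psi=\sum_{j\ge1}\frac{\varphi\,\mathbf 1_{Z_j}}{(1+\eta_j)(1+\zeta_{ij})}\in\Psi_f.$$
By (7) and (8),
$$\tilde G(\psi)\le G(\varphi)+\sum_jb_{ij}\le u-\tau_f(u)+C\alpha\,\omega(u).$$
Using also (10) and (11),
$$\begin{aligned}\tilde P(\psi)&\ge\sum_{j\ge1}(1-2\eta_j-2\zeta_{ij})\,r_j-\sum_jb_{ij}\\&\ge\tau_f(u)-r_0-3\sum_{j\ge1}\eta_jr_j-\xi_i\min(u,1)-\sum_jb_{ij}\\&\ge\tau_f(u)-C\alpha\,\omega(u).\end{aligned}$$
Lemma 2 for $\Psi_f$, followed by Lemma 6, gives
$$\tau_f(u)-\tilde\tau_{g_f}(u)\le C\alpha\,\omega(u). \tag{12}$$

Both (9) and (12) hold throughout $[\alpha,1/\alpha]$. By Lemma 1 and the choice of $\hat g$,
$$\mathrm{AP}(\hat g)\ge\widetilde{\mathrm{AP}}(\hat g)-C\alpha\ge\widetilde{\mathrm{AP}}(g_f)-C\alpha\ge\mathrm{AP}(f)-2C\alpha.\qquad∎$$

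## 6 Lower Bounds

We now show that both upper bounds are tight. The learners in this section may be randomized.

### 6.1 Arbitrary Learners

**Theorem 3 (LB-General).** *Let $d\ge3$, and suppose that $\mathcal F$ induces every strict ordering on some $d$ points, as linear scores on $\mathbb R^{d-1}$ do. For all $m\le n$ and every learner, there are $P,Q$ under which, with probability greater than $\delta$, the excess AP is at least*
$$c\min\Big\{1,\sqrt{\frac{d+\log(1/\delta)}{m}}\Big\}.$$

*Proof.* We hide one bit in each of $k$ pairs of points, and show that wrong bits cost area.

Choose a point $x_0$ and $k$ further pairs among the $d$ points, and let $0<\gamma\le1/2$. Set $P(x_0)=0$ and $G(x_0)=K-1$. In each pair, a uniformly random bit designates a *high* point and a *low* point. Their masses $(P,G)$ are
$$\Big(\frac{1+\gamma}{2k},\frac{1-\gamma}{2k}\Big)\quad\text{and}\quad\Big(\frac{1-\gamma}{2k},\frac{1+\gamma}{2k}\Big),$$
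respectively.

Some $f\in\mathcal F$ ranks the high points first, the low points next and $x_0$ last. By the Neyman–Pearson lemma, $\tau_f\ge\tau_g$ for every score $g$. On $[0,2]$, we have $\tau_f(u)=u/2+(\gamma/2)(1-|u-1|)$.

Call a pair *wrong* for $g$ if its high point does not score strictly above its low point. Let $w$ be the fraction of wrong pairs. A test $\varphi$ of $g$ with mass $u\le2$ satisfies
$$P(\varphi)-\frac u2=\frac{P(\varphi)-G(\varphi)}2\le\frac\gamma2(1-w).$$
Hence $\tau_f(u)-\tau_g(u)\ge(\gamma/2)(w-|u-1|)$. On $(0,2]$, we also have $(\tau_f+\tau_g)/(2u^2)\ge1/8$. Since $\mathrm{Prec}_f\ge\mathrm{Prec}_g$ everywhere, (1) gives
$$\mathrm{AP}(f)-\mathrm{AP}(g)\ge\gamma w^2/16. \tag{13}$$
The Kullback–Leibler divergence between the laws of two samples whose hidden bits differ in one place is
$$\frac{2m\gamma}k\log\frac{1+\gamma}{1-\gamma}\le\frac{6m\gamma^2}k.$$

**Case 1: the dimension term.** Take $k=\lfloor(d-1)/2\rfloor$ and $\gamma^2=\min\{1/4,\,k/(12m)\}$. By Pinsker's inequality, these two laws are within total variation distance $1/2$. Each pair is therefore wrong with probability at least $1/4$. Thus $\mathbb Ew\ge1/4$, and $\Pr[w\ge1/8]\ge1/7>\delta$.

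**Case 2: the confidence term.** Take $k=1$ and $\gamma^2=\min\{1/4,\,\log(1/(5\delta))/(6m)\}$. By the Bretagnolle–Huber inequality [6], a test between two equally likely laws errs with probability at least $e^{-\mathrm{KL}}/4$. So $\Pr[w=1]\ge5\delta/4$.

In each case, some fixed choice of bits attains the stated probability. Applying (13) to the case with the larger $\gamma$ proves the theorem. ∎

### 6.2 Proper Learners

**Theorem 4 (LB-Proper).** *For all $d\ge3$, $m\le n$ and $\delta\le1/10$, there is a class of dimension at most $d$ with the following property. For every proper learner, there are $P,Q$ under which, with probability greater than $\delta$, the excess AP is at least*
$$c\min\Big\{1,\sqrt{\frac{d\log(1/\pi)+\log(1/\delta)}{m}}\Big\}.$$

*Proof.* By Theorem 3, it suffices to obtain the term $d\log K$ when $K\ge2^{16}$. As in [13], we force the learner to choose where to make its mistakes.

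Let $k=d-2$, $M=\lceil K\rceil$ and $\mathcal X=\{x_*,x_0\}\cup([k]\times[M])$. For $\sigma\in[M]^k$, put $S_\sigma=\{(i,\sigma_i):i\in[k]\}$. Let $f_\sigma$ equal $2$ on $S_\sigma$, $1$ at $x_*$ and $0$ elsewhere. Every level set other than $\mathcal X$ has at most $k+1$ points, so the class $\{f_\sigma\}$ has dimension at most $k+2=d$.

Let $P$ be concentrated at $x_*$. For $0<\gamma\le1/2$, define
$$Q_\sigma(i,l)=\frac{1-\gamma\mathbf 1[l=\sigma_i]}{kM},\qquad Q_\sigma(x_0)=\frac\gamma M.$$
Suppose that $\sigma'$ differs from $\sigma$ in a fraction $w$ of the coordinates. Under $Q_\sigma$,
$$\mathrm{AP}(f_{\sigma'})=\int_0^1\frac r{r+y}\,dr,\qquad y=G(S_{\sigma'})=\frac KM(1-\gamma+\gamma w)\le1.$$
The derivative of this integral in $y$ is at most $-1/8$, and $K/M\ge1/2$. The excess AP of $f_{\sigma'}$ is therefore at least $\gamma w/16$.

Draw $\sigma$ uniformly. The divergence between any two sample laws is at most $(n\gamma/M)\log\frac1{1-\gamma}\le2m\gamma^2$. This also bounds the mutual information $I$ between $\sigma$ and the sample. A fixed $\sigma'$ has $w\le1/2$ for at most a fraction $2^kM^{-k/2}\le M^{-k/4}$ of all $\sigma$. Fano's inequality for approximate recovery [11] gives
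$$\Pr[w\le1/2]\le\frac{I+\log2}{(k/4)\log M}.$$
Take $\gamma^2=\min\{1/4,\,k\log M/(32m)\}$. The right side is at most $1/2$, since $M\ge2^{16}$. For some $\sigma$, the excess AP is then at least $\gamma/32$ with probability at least $1/2$. ∎

Since the total sample size is $m/\pi$, Theorems 1–4 give the two sample complexities stated in the abstract, for all $\varepsilon$ below a universal constant.

## 7 Discussion

**Extension to Unknown Prevalence.** The upper bounds also hold for $N$ independent labeled examples with unknown $\pi\le1/2$, with $m$ replaced by $\pi N$. We condition on the class counts, discard surplus positives if they outnumber the negatives, and use the resulting ratio $\hat K$. When $\pi N\ge Cs$, the Chernoff bound gives $\Omega(\pi N)$ positives and $|\log(\hat K/K)|\le C\sqrt{s/(\pi N)}$, except with probability $e^{-s}$. Replacing $K$ by $\hat K$ changes every precision, and hence every AP, by at most $|\log(\hat K/K)|/4$.

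**Extension to Other Metrics.** Inequalities (9) and (12) concern whole profiles. The precision-recall break-even point of a score is $\tau_f(1)$, and its best $F_1$ value is $\sup_u2\tau_f(u)/(1+u)$. Maximizing either quantity in the last step of Algorithm 2 gives excess $O(\alpha)$ for that quantity. For $F_1$, the ratio $\omega(u)/(1+u)$ is bounded, and masses outside $[\alpha,1/\alpha]$ have value at most $2\alpha$.

**Limitations.** Our results are statistical. Algorithm 2 uses $d$ and $\delta$, and we do not claim that it can be implemented efficiently. The lower bounds are worst-case in the class, so particular classes may admit faster rates or optimal proper learners. We do not treat the regime in which positives form the majority.

## 8 Conclusion

We determined the distribution-free sample complexity of maximizing average precision when positives are the minority. A sample containing $\Theta((d+\log(1/\delta))/\varepsilon^2)$ positives is necessary and sufficient at every imbalance. Proper learners, including empirical AP maximization, need $d\log(1/\pi)$ in place of $d$ in the worst case. Two questions remain: which classes force this loss, and whether the optimal rate can be attained efficiently given an optimization oracle for the class.
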